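\documentclass[oribibl]{llncs}
\usepackage{times}
\usepackage{amssymb,amsmath,bm}
\usepackage{enumerate}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{Approximating the Categoriser Valuation\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The categoriser function ranks the arguments of an argumentation framework by the unique positive solution of a system of quadratic equations. This solution is usually computed by fixed-point iteration, which can need $\Omega(\sqrt{\Delta})$ passes over the framework when arguments have up to $\Delta$ attackers. In this paper, we show that $O(\log\Delta+\log\log(1/\epsilon))$ Newton steps determine all strength values within relative error $\epsilon$, on every framework. This gives a randomised algorithm that uses $m\log^{O(1)}(m/\epsilon)$ real operations in expectation, where $m$ counts arguments and attacks. The same bound holds for the weighted h-categoriser, whose exact ranking we also compute in nearly linear expected time when the weights are randomly perturbed. For the compensation-based semantics with parameter $\alpha<1$, our bound is polynomial in $1/\alpha$, whereas the iteration can be exponential. The results rest on a convergence theorem for Newton's method on systems of means with log-Lipschitz partial derivatives. The theorem needs no symmetry or convexity, and its constants depend neither on the dimension nor on the contraction rate. As a by-product, we approximate equilibria of exchange markets with gross-substitutes CES utilities of bounded elasticity in nearly linear time.
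\end{abstract}

\section{Introduction}
Abstract argumentation \cite{dung} describes a debate by a directed graph whose vertices are arguments and whose arcs are attacks. Its classical semantics select sets of arguments that can be accepted together. Ranking-based semantics \cite{ab13,bonzon} give a finer verdict by ordering all arguments, usually through a numerical strength.

A standard strength is the categoriser function of Besnard and Hunter \cite{bh}: the value of an argument is the reciprocal of one plus the total value of its attackers. In the presence of cycles this is a system of non-linear equations \cite{cl}. Pu, Luo, Zhang and Luo \cite{pu} asked whether the system has a solution, whether the solution is unique, and how it can be found. They settled the first two questions, and for the third they proved that fixed-point iteration converges. The same iteration is used for the compensation-based semantics \cite{abdv16}, the weighted h-categoriser \cite{abdv17,ad19} and the general family of Libman, Oren and Yun \cite{loy}.

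However, the iteration slows down as the largest number $\Delta$ of attackers of an argument grows. The estimate in \cite{pu} gives $O(\Delta\log(1/\epsilon))$ passes for error $\epsilon$, and the contraction criteria of \cite{potyka} restrict the in-degree for sum-based semantics. A running time of $O(n\Delta\log(1/\epsilon))$ on $n$ arguments is stated in \cite{premise} for a related family of semantics, but the categoriser iteration satisfies no such bound with an absolute constant. It can need $\Omega(\sqrt\Delta)$ passes to come within a factor of two (Proposition~\ref{Prop_Slow}). For the compensation-based semantics with parameter $\alpha$, this becomes $\Omega(\Delta^{1/(2\alpha)})$.

Second-order methods are the natural alternative. When all attacks are mutual, the categoriser equations are the optimality conditions of a convex function like those of matrix scaling. For such problems, Newton steps combined with Laplacian solvers are very effective \cite{alow,cmtv,ps}, but their analysis needs the convex potential, which is lost for directed attacks. One can also view the equations as a contraction in the maximum norm, for which quasi-polynomial time has recently been achieved in general \cite{sf}. Two questions remain. Can Newton's method be made to converge in few steps on an arbitrary attack graph? Can the valuation be computed in about the time needed to read the framework?

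In this paper, we answer both questions affirmatively. Time counts operations on real numbers, and the fast algorithms are randomised. We show that $O(\log\Delta+\log\log(1/\epsilon))$ sparse linear systems give the categoriser valuation within relative error $\epsilon$ (Theorem~\ref{Thm_Steps}). With known solvers for directed Laplacians \cite{ajss,lu}, the expected time is $m\log^{O(1)}(m/\epsilon)$ for a framework of size $m$ (Theorem~\ref{Thm_Time}). The same bound holds with arbitrary weights in $(0,1]$ on arguments and attacks, and for the compensation-based semantics up to a factor polynomial in $1+1/\alpha$. To our knowledge, these are the first nearly linear bounds for these semantics on arbitrary frameworks. If the argument weights are randomly perturbed, we obtain the exact ranking too (Theorem~\ref{Thm_Ranking}).

The main step is Theorem~\ref{Thm_Newton}. We measure a residual by its expected sum along a random walk that moves from arguments to their attackers. The walk may be very long, but the second-order errors along it are bounded by variances whose sum telescopes. Newton's method therefore converges quadratically in a region of constant size. The theorem holds for a broad class of smooth maps that are non-expansive in the maximum norm, and it has consequences outside argumentation (Theorem~\ref{Thm_General} and Corollary~\ref{Cor_Market}).

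Section~2 recalls the equations, the iteration and the linear solver. Section~3 proves the convergence theorem and derives the algorithm. Section~4 relates the results with exact rankings and with other fixed-point problems, and Section~5 concludes.

\section{Preliminaries}
Throughout, $\|\cdot\|$ is the maximum norm and $\mathbf 1$ is the all-ones vector. Inequalities, absolute values, squares, $\exp$ and $\ln$ act on vectors entrywise. We assume $n\ge2$ and $0<\epsilon\le1/4$.

\subsection{Argumentation frameworks and categoriser equations}
\begin{definition}[Weighted Argumentation Framework]
An argumentation framework is a pair $\langle\mathcal X,\mathcal R\rangle$ with $\mathcal X=\{x_1,\dots,x_n\}$ and $\mathcal R\subseteq\mathcal X\times\mathcal X$. A weighted framework also has weights $\bm w\in(0,1]^n$ and a non-negative attack matrix $\mathbf D=[d_{ij}]$ with $d_{ij}>0$ iff $x_j\mathcal Rx_i$. It is unweighted if $\bm w=\mathbf 1$ and all $d_{ij}\in\{0,1\}$.
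\end{definition}

We write $m=|\mathcal X|+|\mathcal R|$, and $\Delta\ge2$ is a bound on the number of attackers of any argument. We study the equations
\begin{equation}\label{Eqn_Cat}
 v_i=\frac{w_i}{1+A_i(\bm v)},\qquad i=1,\dots,n .
\end{equation}
The \emph{aggregator} $A_i$ is zero if $x_i$ is unattacked. Otherwise it is a positive, increasing function of the strengths of the attackers of $x_i$, homogeneous of degree one. The main case is the \emph{power aggregator} with parameter $0<\alpha<\infty$,
\begin{equation}\label{Eqn_Power}
 A_i(\bm v)=\Big(\sum\nolimits_j(d_{ij}v_j)^\alpha\Big)^{1/\alpha}.
\end{equation}
For $\alpha=1$ this gives the categoriser on unweighted frameworks and the weighted h-categoriser on weighted ones. For general $\alpha$ and unweighted frameworks, the numbers $1/v_i$ are the burdens of the compensation-based semantics.

The equations have a unique positive solution $\bm v^\ast$ \cite{loy,pu}, and the ranking is defined by $x_i\succeq x_j$ iff $v_i^\ast\ge v_j^\ast$. We call $\bm v$ an \emph{$\epsilon$-solution} if $\|\ln\bm v-\ln\bm v^\ast\|\le\epsilon$. We also put
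\[
 \Lambda=\max\{2,A_1(\mathbf 1),\dots,A_n(\mathbf 1)\},
\]
so that $\Lambda\le\Delta$ for the categoriser.

\subsection{Fixed-point iteration}
The iteration starts from $\bm v^{(0)}=\bm w$ and sets $v_i^{(k+1)}=w_i/(1+A_i(\bm v^{(k)}))$. The \emph{neighbourhood of depth $k$} of an argument $x$ is the subframework, rooted at $x$, of the arguments having a path of length at most $k$ to $x$. The following elementary observation shows that the iteration can be slow, and that no rule based on the shape of a shallow neighbourhood can replace it.

\begin{proposition}\label{Prop_Slow}
Consider unweighted frameworks with aggregator \eqref{Eqn_Power}. Suppose $\Delta^{1/\alpha}\ge16$, and let $K=\lfloor\Delta^{1/(2\alpha)}/4\rfloor$.
\begin{enumerate}[{\rm (1)}]
\item If every argument has exactly $\Delta$ attackers, then each of $\bm v^{(0)},\dots,\bm v^{(2K-1)}$ differs from $\bm v^\ast$ by a factor of at least $2$ in every coordinate.
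\item In some framework with at most $\Delta$ attackers per argument, two arguments have isomorphic neighbourhoods of depth $2K-2$ while their strengths differ by a factor of at least $16$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $L=\Delta^{1/\alpha}$, $u_0=1$ and $u_{k+1}=1/(1+Lu_k)$. Then $1/u_{k+2}=1+L/(1+Lu_k)\le1+1/u_k$. Hence $u_{2k}\ge1/(k+1)$ and $u_{2k+1}\le(k+1)/L$. For $k<K$ this gives $u_{2k}\ge4/\sqrt L$ and $u_{2k+1}\le1/(4\sqrt L)$.

In (1) we have $\bm v^{(k)}=u_k\mathbf 1$ and $\bm v^\ast=u\mathbf 1$ with $Lu^2+u=1$, so $1/(2\sqrt L)\le u\le1/\sqrt L$. For (2), take layers $0,\dots,2K-1$ of $\Delta$ arguments each, and let every argument attack the whole next layer. Arguments in layer $k$ have strength $u_k$. Choose one argument from each of the last two layers. \qed
\end{proof}

\begin{example}\label{Exp_Slow}
If $n$ arguments all attack each other, the categoriser iteration needs $\Omega(\sqrt n)$ passes, that is, $\Omega(m^{5/4})$ operations. If three arguments all attack each other and $\alpha=1/100$, each of the first $2^{49}$ iterates is wrong by a factor of at least two.
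\end{example}

\subsection{Diagonally dominant linear systems}
As in \cite{lu}, time counts exact operations on real numbers. We include $\exp$ and $\ln$ among these operations. The only algorithmic result that our theorems import is the following.

\begin{lemma}[Linear solver \cite{ajss,lu}]\label{Lem_Solver}
Let $\mathbf J$ be a real $n\times n$ matrix with $O(m)$ non-zero entries, $m\ge n$, such that $\sum_j|J_{ij}|\le1-\gamma$ for all $i$, where $\gamma>0$. Given $\|\bm b\|\le1$ and $0<\zeta<1$, a vector $\bm\delta$ with $\|(\mathbf I-\mathbf J)\bm\delta-\bm b\|\le\zeta$ can be found in expected time $m\log^{O(1)}(n/(\gamma\zeta))$.
\end{lemma}

For $\mathbf J\ge0$ this is \cite[Thm.~2]{ajss}, with condition bound $n/\gamma$, run with the solver of \cite{lu}; see also \cite[Sect.~1.1]{lu}. The residual can be checked in time $O(m)$, so a failed run is simply repeated. Signs are removed by the usual doubling. Split $\mathbf J=\mathbf J^+-\mathbf J^-$ into its positive and negative parts, use $\left[\begin{smallmatrix}\mathbf J^+&\mathbf J^-\\ \mathbf J^-&\mathbf J^+\end{smallmatrix}\right]$ with right-hand side $(\bm b,-\bm b)$, and take half the difference of the two halves of the answer.

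\section{Categoriser valuation with Newton steps}
Our plan is to replace the constant $1$ in \eqref{Eqn_Cat} by $e^t$. For large $t$, attacks hardly matter and the solution is close to $e^{-t}\bm w$. We then lower $t$ to $0$ and follow the solution by Newton steps in the variables $\bm y=\ln\bm v$. We have to prove that $t$ may change by a constant in each step.

\subsection{Smooth means and smooth systems}
\begin{definition}[Smooth Mean]
A twice continuously differentiable function $\varphi$ on $\mathbb R^\ell$ is a $\kappa$-smooth mean if, for all $\bm z,\bm z'\in\mathbb R^\ell$, $c\in\mathbb R$ and $k\le\ell$,
\[
 \varphi(\bm z+c\mathbf 1)=\varphi(\bm z)+c
 \quad\mbox{and}\quad
 0<\partial_k\varphi(\bm z')\le e^{\kappa\|\bm z'-\bm z\|}\,\partial_k\varphi(\bm z).
\]
\end{definition}
The gradient of a mean is a probability vector, so every mean is $1$-Lipschitz.

\begin{lemma}\label{Lem_Closure}
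\begin{enumerate}[{\rm (1)}]
\item For $\beta\ne0$ and $c_k>0$, the function $\beta^{-1}\ln\sum_kc_ke^{\beta z_k}$ is a $2|\beta|$-smooth mean. A convex combination with positive coefficients is a $0$-smooth mean.
\item If $\varphi$ is a $\kappa$-smooth mean, then so are $\varphi(\bm z)+c$ and $-\varphi(-\bm z)$.
\item If moreover $\psi_1,\dots,\psi_\ell$ are $\kappa'$-smooth means in disjoint sets of variables, then $\varphi(\psi_1,\dots,\psi_\ell)$ is a $(\kappa+\kappa')$-smooth mean.
\end{enumerate}
\end{lemma}
\begin{proof}
The first function in (1) has partial derivatives $c_ke^{\beta z_k}/\sum_lc_le^{\beta z_l}$, and numerator and denominator each change by a factor of at most $e^{|\beta|\|\bm z'-\bm z\|}$. The rest of (1) and (2) are immediate. In (3), each partial derivative is a product $\partial_k\varphi(\psi_1,\dots,\psi_\ell)\,\partial_l\psi_k$, and the $\psi_k$ are $1$-Lipschitz. \qed
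\end{proof}

For a probability vector $\bm p$, let $\Var_{\bm p}(\bm g)=\sum_kp_k(g_k-\bm p\cdot\bm g)^2$. The second derivative of a smooth mean is controlled by this variance.

\begin{lemma}\label{Lem_Hessian}
Let $\varphi$ be a $\kappa$-smooth mean, $\bm p=\nabla\varphi(\bm z)$ and $\|\bm z'-\bm z\|\le\eta$. Then for all $\bm g,\bm u$,
\[
 |\bm g^T\nabla^2\varphi(\bm z')\,\bm u|\le\kappa e^{\kappa\eta}\sqrt{\Var_{\bm p}(\bm g)\Var_{\bm p}(\bm u)} .
\]
\end{lemma}
\begin{proof}
The matrix $\mathbf H=\nabla^2\varphi(\bm z')$ is symmetric, and $\mathbf H\mathbf 1=\mathbf 0$ because the gradient is unchanged by adding $c\mathbf 1$. So we may shift $\bm g$ and $\bm u$ by constants and assume $\bm p\cdot\bm g=\bm p\cdot\bm u=0$. Since $\ln\partial_k\varphi$ is $\kappa$-Lipschitz, we have $\sum_l|H_{kl}|\le\kappa\,\partial_k\varphi(\bm z')\le\kappa e^{\kappa\eta}p_k$. The claim now follows from the symmetry of $\mathbf H$ and the Cauchy--Schwarz inequality
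\[
 |\bm g^T\mathbf H\bm u|^2\le\Big(\sum\nolimits_{k,l}|H_{kl}|\,g_k^2\Big)\Big(\sum\nolimits_{k,l}|H_{kl}|\,u_l^2\Big).
\]
\qed
\end{proof}

\begin{definition}[Smooth System]
A map $\bm T:\mathbb R^n\times\mathbb R\to\mathbb R^n$ is a $\kappa$-smooth system if $T_i(\bm y,t)=\varphi_i(\bm z_i(\bm y,t))$, where each $\varphi_i$ is a $\kappa$-smooth mean and each coordinate of $\bm z_i$, called a slot, is one of the functions $y_j$, $-y_j$, $t$, $-t$, $0$. Slots of the last three kinds are boundary slots. The system is anchored if every $\bm z_i$ has a boundary slot.
\end{definition}
Several slots may read the same variable. Note that each $\bm z_i$ is a linear map.

Fix an anchored system and a point $s=(\bm y,t)$, and let $\bm p_i=\nabla\varphi_i(\bm z_i(s))$. Let $P_{ij}$ be the total mass of $\bm p_i$ on the slots $\pm y_j$, and let $q_i=1-\sum_jP_{ij}>0$ be its mass on the boundary slots. The Jacobian $\mathbf J=\partial\bm T/\partial\bm y$ satisfies $|J_{ij}|\le P_{ij}$. The matrix $\mathbf G=(\mathbf I-\mathbf P)^{-1}=\sum_{k\ge0}\mathbf P^k$ is non-negative, and $\mathbf G\bm q=\mathbf 1$. We define the \emph{local norm} and the \emph{defect} at $s$ by
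\[
 \|\bm f\|_s=\big\|\,\mathbf G|\bm f|\,\big\|,\qquad \lambda(s)=\|\bm T(s)-\bm y\|_s .
\]
From $\mathbf G\ge\mathbf I$ and $\mathbf G\bm q=\mathbf 1$ we get
\begin{equation}\label{Eqn_Norms}
 \|\bm f\|\le\|\bm f\|_s\le\|\bm f\|/\min\nolimits_iq_i .
\end{equation}

\begin{remark}
Consider a walk that moves from $i$ to $j$ with probability $P_{ij}$ and stops with probability $q_i$. Then $\|\bm f\|_s$ is the expected sum of $|\bm f|$ along the walk, for the worst starting point. For the categoriser at its solution, the walk stops at $x_i$ with probability $v_i^\ast$, and otherwise moves to an attacker chosen in proportion to its strength.
\end{remark}

\subsection{Newton schema for smooth systems}
The next lemma bounds the variance accumulated by the walk, however long the walk is.

\begin{lemma}[Total variance]\label{Lem_Energy}
Let $\bm h,\bm f\in\mathbb R^n$ and $\tau\in\mathbb R$. For each $i$, let $\bm g_i$ be a vector indexed by the slots of $\bm z_i$, with $|g_{ik}|=|h_j|$ if slot $k$ is $\pm y_j$ and $|g_{ik}|\le|\tau|$ if it is a boundary slot. Suppose that $h_i=\bm p_i\cdot\bm g_i+f_i$ for all $i$, and put $V_i=\Var_{\bm p_i}(\bm g_i)$. If $\eta\ge\|\bm f\|_s+|\tau|$, then $\|\bm h\|\le\eta$ and $\|\bm V\|_s\le2\eta^2$.
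\end{lemma}
\begin{proof}
We have $(\mathbf I-\mathbf P)|\bm h|\le|\tau|\bm q+|\bm f|$. Multiplying by $\mathbf G$ gives $|\bm h|\le\eta\mathbf 1$. Next, $V_i=\sum_kp_{ik}g_{ik}^2-(h_i-f_i)^2$, and therefore
\[
 \mathbf 0\le\bm V\le-(\mathbf I-\mathbf P)\bm h^2+\tau^2\bm q+2\eta|\bm f| .
\]
Multiplying by $\mathbf G$ gives $\mathbf G\bm V\le-\bm h^2+(\tau^2+2\eta\|\bm f\|_s)\mathbf 1\le2\eta^2\mathbf 1$. \qed
\end{proof}

A \emph{Newton step} from $s=(\bm y,t)$ with \emph{shift} $\tau$ and \emph{error} $\bm\xi$ leads to $s'=(\bm y+\bm\delta,t+\tau)$, where
\begin{equation}\label{Eqn_Newton}
 (\mathbf I-\mathbf J)\,\bm\delta=\bm T(s)-\bm y+\tau\,\partial_t\bm T(s)+\bm\xi .
\end{equation}

\begin{theorem}[Dimension-free quadratic convergence]\label{Thm_Newton}
Consider a Newton step for an anchored $\kappa$-smooth system, and let $\eta=\lambda(s)+|\tau|+\|\bm\xi\|_s$. If $\kappa\eta\le1/8$, then
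\[
 \lambda(s')\le2\kappa\eta^2+2\|\bm\xi\|_s .
\]
\end{theorem}
\begin{proof}
Primes mark quantities at $s'$. Let $\bar\kappa=\kappa e^{\kappa\eta}\le1.14\,\kappa$ and $\bm r=\bm T(s)-\bm y$.

We first bound the new residual in the old norm. The input of $\varphi_i$ moves by $\bm u_i=\bm z_i(\bm\delta,\tau)$. By the chain rule, $\bm p_i\cdot\bm u_i=(\mathbf J\bm\delta+\tau\,\partial_t\bm T(s))_i$, so \eqref{Eqn_Newton} reads
\begin{equation}\label{Eqn_Harmonic}
 \delta_i=\bm p_i\cdot\bm u_i+r_i+\xi_i .
\end{equation}
Put $V_i=\Var_{\bm p_i}(\bm u_i)$. Lemma~\ref{Lem_Energy} gives $\|\bm V\|_s\le2\eta^2$ and $\|\bm\delta\|\le\eta$, hence $\|\bm u_i\|\le\eta$. By Taylor's formula and Lemma~\ref{Lem_Hessian},
\[
 T_i(s')=T_i(s)+\bm p_i\cdot\bm u_i+\rho_i\qquad\mbox{with}\qquad|\rho_i|\le\bar\kappa V_i/2 .
\]
Together with \eqref{Eqn_Harmonic}, this yields $\bm r'=\bm T(s')-\bm y-\bm\delta=\bm\rho-\bm\xi$. Thus
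\begin{equation}\label{Eqn_OldNorm}
 \|\bm r'\|_s\le\bar\kappa\eta^2+\|\bm\xi\|_s .
\end{equation}

It remains to compare the two local norms. Let $\mathbf K=(\mathbf P'-\mathbf P)\mathbf G$. Take any $\bm f\in\mathbb R^n$ and set $\bm h=\mathbf G\bm f$. Let $\bm g_i$ have the entry $h_j$ in every slot $\pm y_j$, regardless of the sign, and the entry $0$ in every boundary slot. Then $h_i=(\mathbf P\bm h)_i+f_i=\bm p_i\cdot\bm g_i+f_i$. By Lemma~\ref{Lem_Energy} with $\tau=0$, the variances $W_i=\Var_{\bm p_i}(\bm g_i)$ satisfy $\|\bm W\|_s\le2\|\bm f\|_s^2$. Moreover,
\[
 (\mathbf K\bm f)_i=(\bm p_i'-\bm p_i)\cdot\bm g_i
 =\int_0^1\bm g_i^T\,\nabla^2\varphi_i\big(\bm z_i(s)+c\,\bm u_i\big)\,\bm u_i\,dc ,
\]
so Lemma~\ref{Lem_Hessian} gives $|(\mathbf K\bm f)_i|\le\bar\kappa\sqrt{V_iW_i}$. By the Cauchy--Schwarz inequality,
\[
 (\mathbf G|\mathbf K\bm f|)_i\le\bar\kappa\sum\nolimits_jG_{ij}\sqrt{V_jW_j}
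 \le\bar\kappa\sqrt{(\mathbf G\bm V)_i(\mathbf G\bm W)_i}\le2\bar\kappa\eta\,\|\bm f\|_s .
\]
Since $2\bar\kappa\eta\le1/3$, we have $\|\mathbf K\bm f\|_s\le\|\bm f\|_s/3$ for every $\bm f$. Now $(\mathbf I-\mathbf P')\mathbf G=\mathbf I-\mathbf K$, so $\mathbf G'=\mathbf G\sum_{k\ge0}\mathbf K^k$. Consequently,
\[
 \lambda(s')=\big\|\mathbf G'|\bm r'|\big\|\le\sum_{k\ge0}\big\|\mathbf K^k|\bm r'|\big\|_s\le\tfrac32\,\|\bm r'\|_s .
\]
The theorem follows from \eqref{Eqn_OldNorm}. \qed
\end{proof}

The form of this theorem is modelled on the analysis of self-concordant convex functions \cite{nn}. Its ingredients have counterparts in stochastic analysis. Lemma~\ref{Lem_Energy} is a discrete estimate for martingales of bounded mean oscillation, and the comparison of norms parallels their stability under a change of measure \cite{kazamaki}. Tevzadze \cite{tevzadze} used these tools, cutting the terminal data into small pieces, to prove that quadratic backward stochastic differential equations have solutions. Moving $t$ in small steps follows the same idea. What is added here is the Newton estimate for smooth systems and the resulting complexity bounds.

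\begin{corollary}[Path following]\label{Cor_Path}
Let $\bm T$ be an anchored $\kappa$-smooth system with $\kappa\ge1$, and let $0<\theta\le1/(20\kappa)$. Start at a point of defect at most $1/(20\kappa)$, and perform Newton steps with $|\tau|\le1/(20\kappa)$ and $\|\bm\xi\|_s\le\theta/5$. Then the defect never exceeds $1/(20\kappa)$. After $\lceil\log_2\log_2(1/\theta)\rceil$ consecutive steps with $\tau=0$, it is at most $\theta$.
\end{corollary}
\begin{proof}
If $\lambda\le1/(20\kappa)$, then $\kappa\eta\le0.11$, and Theorem~\ref{Thm_Newton} gives $\kappa\lambda'\le2(0.11)^2+0.02<1/20$. Now let $\tau=0$ and $\mu=\max\{\lambda,\theta\}$. Then $\eta\le1.2\,\mu$, and
\[
 \lambda'\le2.88\,\kappa\mu^2+0.4\,\theta\le\max\{5\kappa\mu^2,\theta\}.
\]
Initially $5\kappa\mu\le1/4$, so after $k$ such steps $5\kappa\mu\le\max\{4^{-2^k},5\kappa\theta\}$. If $2^k\ge\log_2(1/\theta)$, the second term is the larger one. \qed
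\end{proof}

Along this path, $\|\bm T(s)-\bm y+\tau\,\partial_t\bm T(s)\|\le\lambda(s)+|\tau|\le1$. If $\bm q\ge\gamma\mathbf 1$, then by \eqref{Eqn_Norms} one call of Lemma~\ref{Lem_Solver} with $\zeta=\gamma\theta/5$ performs an admissible step.

\subsection{Nearly linear algorithm for categoriser equations}
We say that the aggregators are \emph{$\kappa_0$-smooth} if, for every attacked $x_i$, the function $\ln A_i(e^{\bm y})$ is a $\kappa_0$-smooth mean of the coordinates of its attackers. By Lemma~\ref{Lem_Closure}, power aggregators are $2\alpha$-smooth. Put $\kappa=\kappa_0+2$ and
\begin{equation}\label{Eqn_T}
 T_i(\bm y,t)=\ln w_i-\ln\big(e^t+A_i(e^{\bm y})\big).
\end{equation}
By Lemma~\ref{Lem_Closure} again, $T_i$ is a $\kappa$-smooth mean of the slots $-t$ and $-y_j$, where $x_j$ ranges over the attackers of $x_i$. So $\bm T$ is an anchored $\kappa$-smooth system, with
\[
 \mathbf J=-\mathbf P,\qquad\partial_t\bm T=-\bm q,\qquad q_i=\frac{e^t}{e^t+A_i(e^{\bm y})}.
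\]
The fixed points of $\bm T(\cdot,0)$ are the logarithms of the positive solutions of \eqref{Eqn_Cat}. Algorithm~\ref{Alg_Newton} applies Corollary~\ref{Cor_Path} to this system.

\begin{algorithm}[tb]
\KwIn{weights $\bm w$; $\kappa_0$-smooth aggregators $A_1,\dots,A_n$; tolerance $\epsilon$}
\KwOut{an $\epsilon$-solution of \eqref{Eqn_Cat}}
\Begin{
$\kappa\leftarrow\kappa_0+2$;\ \ $\gamma\leftarrow1/(3\Lambda)$;\ \ $\theta\leftarrow\gamma\epsilon/(20\kappa)$\;
$N\leftarrow\lceil10\kappa\ln(40\kappa\Lambda)\rceil$;\ \ $t\leftarrow N/(20\kappa)$;\ \ $\bm y\leftarrow\ln\bm w-t\mathbf 1$\;
\For{$k\leftarrow1$ \KwTo $N+\lceil\log_2\log_2(1/\theta)\rceil$}{
 $\tau\leftarrow-1/(20\kappa)$ if $k\le N$, and $\tau\leftarrow0$ otherwise\;
 compute $\bm T$, $\mathbf P$ and $\bm q$ at $(\bm y,t)$\;
 find $\bm\delta$ with $\|(\mathbf I+\mathbf P)\bm\delta-(\bm T-\bm y-\tau\bm q)\|\le\gamma\theta/5$\;
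 $\bm y\leftarrow\bm y+\bm\delta$;\ \ $t\leftarrow t+\tau$\;
}
\Return $e^{\bm y}$\;
}
\caption{Newton path following for categoriser valuation}\label{Alg_Newton}
\end{algorithm}

\begin{theorem}[Number of Newton steps]\label{Thm_Steps}
For every weighted framework with $\kappa_0$-smooth aggregators, Algorithm~\ref{Alg_Newton} returns an $\epsilon$-solution after
\[
 \lceil10\kappa\ln(40\kappa\Lambda)\rceil+\lceil\log_2\log_2(60\kappa\Lambda/\epsilon)\rceil
\]
steps, where $\kappa=\kappa_0+2$. For the categoriser, and for the weighted h-categoriser with all $d_{ij}\le1$, this number is $O(\log\Delta+\log\log(1/\epsilon))$.
\end{theorem}
\begin{proof}
At the starting point, $A_i(e^{\bm y})\le\Lambda e^{-t}$ and $\Lambda e^{-2t}\le1/(40\kappa)$. Hence $q_i\ge1/2$ and
\[
 |T_i-y_i|=\ln\big(1+e^{-t}A_i(e^{\bm y})\big)\le1/(40\kappa).
\]
By \eqref{Eqn_Norms}, the initial defect is at most $1/(20\kappa)$.

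Let $Y=\{\bm y:\bm y\le(\ln2)\mathbf 1\}$. For $\bm y\in Y$ and $t\ge0$ we have $q_i\ge1/(1+2\Lambda)\ge\gamma$. Also $\bm T(\bm y,t)\le\mathbf 0$ whenever $t\ge0$, so every point with $t\ge0$ and defect at most $1/(20\kappa)$ has $\bm y\in Y$. A step of the algorithm from such a point therefore has $\|\bm\xi\|_s\le\theta/5$. By induction, Corollary~\ref{Cor_Path} applies to all steps. At the end, $t=0$ and $\|\bm T(\bm y,0)-\bm y\|\le\theta$.

The map $\bm T(\cdot,0)$ sends the closed convex set $Y$ into itself. Its Jacobian has absolute row sums at most $1-\gamma$ there, so it is a $(1-\gamma)$-contraction of $Y$. Its fixed point is $\ln\bm v^\ast$, and thus $\|\bm y-\ln\bm v^\ast\|\le\theta/\gamma\le\epsilon$. For the last claim, $\kappa=4$ and $\Lambda\le\Delta$. \qed
\end{proof}

\begin{theorem}[Nearly linear time]\label{Thm_Time}
For every weighted framework with power aggregator \eqref{Eqn_Power}, an $\epsilon$-solution can be computed in expected time
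\begin{equation}\label{Eqn_Time}
 (1+\alpha)\,m\,\log^{O(1)}\big((1+\alpha)\,n\Lambda/\epsilon\big).
\end{equation}
If all $d_{ij}\le1$, it can be computed in expected time $m\big(\log(n/\epsilon)/\min\{\alpha,1\}\big)^{O(1)}$. In that case, the bound is $m\log^{O(1)}(n/\epsilon)$ for all $\alpha\ge1$, and in particular for the categoriser. All implied constants are absolute.
\end{theorem}
\begin{proof}
For attacked $x_i$ we have $P_{ij}=(1-q_i)(d_{ij}e^{y_j})^\alpha/\sum_l(d_{il}e^{y_l})^\alpha$. So each linear system has $O(m)$ non-zero entries and is assembled in time $O(m)$. Theorem~\ref{Thm_Steps} with $\kappa=2\alpha+2$ and Lemma~\ref{Lem_Solver} give \eqref{Eqn_Time}.

Let all $d_{ij}\le1$, so that $\Lambda\le\max\{2,n^{1/\alpha}\}$. If $\alpha\le\log_2n$, the second bound follows from \eqref{Eqn_Time}. If $\alpha>\log_2n$, then $\Lambda=2$, the map $\bm T(\cdot,0)$ is a $5/6$-contraction of $Y$, and $\|\ln\bm w-\ln\bm v^\ast\|\le\ln3$. Then $O(\log(1/\epsilon))$ passes of the plain iteration suffice. \qed
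\end{proof}

\begin{example}
Consider again the three arguments of Example~\ref{Exp_Slow} with $\alpha=1/100$. Here $\kappa=2.02$ and $\Lambda=2^{100}$. For $\epsilon=2^{-100}$, Algorithm~\ref{Alg_Newton} takes fewer than $1500$ steps, against at least $2^{49}$ passes of the iteration. The same number of steps suffices for every unweighted framework with at most two attackers per argument, whatever its size.
\end{example}

\begin{remark}
The error $\bm\xi$ in Theorem~\ref{Thm_Newton} is arbitrary, so it also absorbs rounding. Suppose that $\mathbf P$ and the right-hand side are computed to $B$ binary places, the system is solved by Gaussian elimination, and $\bm\delta$ is rounded to $B$ places. If $n2^{-B}\le\gamma/2$, then $\|\bm\xi\|=O(n2^{-B}/\gamma)$, so $B=O(\log(\kappa n\Lambda/\epsilon))$ suffices. For fixed rational $\alpha$, this gives a deterministic algorithm whose bit complexity is polynomial in $\log(1/\epsilon)$ and the binary length of $\bm w$ and $\mathbf D$.
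\end{remark}

\section{Relating with exact rankings and other fixed-point problems}

\subsection{Exact rankings}
An $\epsilon$-solution orders two arguments correctly whenever their log-strengths differ by more than $2\epsilon$. Since the running time is polylogarithmic in $1/\epsilon$, we can afford to resolve very small gaps. In the spirit of smoothed analysis \cite{st}, we show that a little noise in the weights makes all gaps large enough.

\begin{theorem}[Exact ranking for perturbed weights]\label{Thm_Ranking}
Fix an attack matrix, a parameter $\alpha$ and $0<\rho\le1$. Let $\ln w_1,\dots,\ln w_n$ be independent, each uniformly distributed on an arbitrary interval of length $\rho$ in $(-\infty,0]$. Then the exact ranking under \eqref{Eqn_Cat} and \eqref{Eqn_Power} can be computed, without error, in expected time $(1+\alpha)\,m\log^{O(1)}((1+\alpha)n\Lambda/\rho)$. The expectation is over the weights and the random choices of the algorithm.
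\end{theorem}
\begin{proof}
Write $\bm b=\ln\bm w$ and $\bm y=\ln\bm v^\ast$. Then $b_l=y_l+F_l(\bm y)$, where $F_l(\bm y)=\ln(1+A_l(e^{\bm y}))$. As in the proof of Theorem~\ref{Thm_Steps}, $F_l$ is $(1-\gamma)$-Lipschitz on $Y$.

Fix $i\ne j$ and condition on all $b_l$ with $l\notin\{i,j\}$. Consider two choices $\bm b,\bm b'$ with solutions $\bm y,\bm y'$. For $l\notin\{i,j\}$ we have $|y_l-y_l'|\le(1-\gamma)\|\bm y-\bm y'\|$, so the norm is attained at $i$ or $j$. Hence
\begin{equation}\label{Eqn_Inverse}
 \|\bm b-\bm b'\|\le2\|\bm y-\bm y'\|=2\max\{|y_i-y_i'|,|y_j-y_j'|\}.
\end{equation}
Since $0\le F_i(\bm y)\le\ln(1+\Lambda)$, the value $y_i$ stays in an interval of length $1+\ln(1+\Lambda)$. For $0<\zeta\le1$, the possible pairs $(y_i,y_j)$ with $|y_i-y_j|\le\zeta$ are therefore covered by at most $(2+\ln(1+\Lambda))/\zeta$ squares of side $3\zeta$. By \eqref{Eqn_Inverse}, the pairs $(b_i,b_j)$ that lead into one such square lie in a square of side $6\zeta$, which has probability at most $36\zeta^2/\rho^2$. Summing over all pairs of arguments, the smallest gap $g=\min_{i\ne j}|y_i-y_j|$ satisfies
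\[
 \Pr[g\le\zeta]\le C\zeta,\qquad C=18\,n^2\big(2+\ln(1+\Lambda)\big)/\rho^2 .
\]

In rounds $k=1,2,\dots$, compute an $\epsilon_k$-solution with $\epsilon_k=2^{-2^k}$ and sort its logarithms. Stop when all consecutive differences exceed $2\epsilon_k$. The order found is then the exact ranking. Round $k+1$ is reached only if $g\le4\epsilon_k$, which has probability at most $4C\epsilon_k$. Once $2^k\ge2\log_2(4C)$, this probability is at most $2^{-2^{k-1}}$, while by \eqref{Eqn_Time} the cost of a round grows only polynomially in $2^k$. The earlier rounds have $\log(1/\epsilon_k)=O(\log C)$. Summing the expected costs gives the bound. \qed
\end{proof}

\subsection{Other fixed-point problems}
A smooth system with no slot $\pm t$ is a map of $\mathbb R^n$ that is non-expansive in the maximum norm. It need not be a contraction, and its fixed points need not be unique. We can still apply the method by adding an anchor that gradually fades.

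\begin{theorem}[Fixed points of smooth systems]\label{Thm_General}
Let $\bm S:\mathbb R^n\to\mathbb R^n$ be a $\kappa$-smooth system with no slot $\pm t$, not necessarily anchored. Suppose that $\bm S$ has a fixed point $\bm y^\ast$ with $\|\bm y^\ast\|\le R$, where $\kappa,R\ge1$ are given. Then $O(\kappa(R+\log(\kappa/\epsilon)))$ Newton steps find a point $\bm y$ with $\|\bm S(\bm y)-\bm y\|\le\epsilon$. If $\bm S$ and the non-zero entries of its Jacobian can be evaluated in time $O(m)$, $m\ge n$, the expected time is $\kappa\,m\,(R+\log(\kappa n/\epsilon))^{O(1)}$.
\end{theorem}
\begin{proof}
Define
\[
 c(z,t)=-\ln\Big(e^{-t}+\frac1{e^{-t}+e^z}\Big),\qquad T_i(\bm y,t)=c(S_i(\bm y),t).
\]
The function $c$ is obtained by nesting two means of Lemma~\ref{Lem_Closure}(1), with $\beta=1$ on $(-t,z)$ and then $\beta=-1$ on $t$ and the result. So $\bm T$ is an anchored $\kappa'$-smooth system with $\kappa'=\kappa+4$. Writing $a=e^{-t}$ and $u=e^z$, we have
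\begin{equation}\label{Eqn_Clip}
 e^{c-z}=\frac{1+a/u}{1+a^2+au},\qquad
 0<\partial_zc=\frac{u}{(a+u)(1+a^2+au)}\le\frac1{1+a^2}.
\end{equation}
Hence $q_i\ge1/(1+e^{2t})$ everywhere.

Start at $t_0=-\frac12\ln(40\kappa')$ with $\bm y=t_0\mathbf 1$. We have $|c(z,t)-t|\le e^{2t}$ for all $z$, and $q_i\ge1/2$ at $t_0$, so the defect is at most $1/(20\kappa')$. Let
\[
 t_1=2R+1+\ln(4/\epsilon),\qquad\gamma=1/(1+e^{2t_1}),\qquad\theta=\gamma\epsilon/(20\kappa').
\]
By Corollary~\ref{Cor_Path}, the stated number of steps leads to a point $(\bm y,t_1)$ of defect at most $\theta$. Since $\bm q\ge\gamma\mathbf 1$ throughout, Lemma~\ref{Lem_Solver} gives the time bound. The map $\bm T(\cdot,t_1)$ is a $(1-\gamma)$-contraction, so its fixed point $\hat{\bm y}$ satisfies $\|\bm y-\hat{\bm y}\|\le\theta/\gamma\le\epsilon/4$.

It remains to bound the residual of $\hat{\bm y}$. Now $a=e^{-t_1}\le1$. By \eqref{Eqn_Clip}, the function $c(\cdot,t_1)$ fixes $z_0=\ln u_0$, where $u_0>0$ solves $u_0^2+au_0=1$. Here $|z_0|\le1$. As $0<\partial_zc<1$, the value $c(z,t_1)$ always lies between $z$ and $z_0$. The box $\{\bm y':\|\bm y'-\bm y^\ast\|\le R+1\}$ contains $z_0\mathbf 1$ and is mapped into itself by $\bm S$, hence also by $\bm T(\cdot,t_1)$. So it contains $\hat{\bm y}$ and $\bm S(\hat{\bm y})$, and $\|\bm S(\hat{\bm y})\|\le2R+1$. By \eqref{Eqn_Clip}, $|c(z,t_1)-z|\le2ae^{|z|}$. Therefore
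\[
 \|\bm S(\hat{\bm y})-\hat{\bm y}\|\le2e^{2R+1-t_1}=\epsilon/2 .
\]
Since $\bm S$ is non-expansive, $\|\bm S(\bm y)-\bm y\|\le\epsilon/2+2\|\bm y-\hat{\bm y}\|\le\epsilon$. \qed
\end{proof}

We give one application. An \emph{exchange market} has $n$ goods, each with total supply $1$. Agent $j$ owns amounts $\omega_{ji}\ge0$, with $\Omega_j=\sum_i\omega_{ji}>0$. The agent has a CES utility with elasticity $\sigma_j$ if, at prices $\bm\pi>\mathbf 0$, the demand for good $i$ is
\[
 \frac{a_{ji}\,\pi_i^{-\sigma_j}\sum_k\omega_{jk}\pi_k}{\sum_ka_{jk}\,\pi_k^{1-\sigma_j}},
 \qquad\mbox{where } a_{ji}\ge0\mbox{ and }\sum\nolimits_ia_{ji}=1 .
\]
The range $\sigma_j\ge1$ is that of gross substitutes. Prices form an \emph{$\epsilon$-equilibrium} if the total demand for each good is at most $1+\epsilon$. Polynomial-time algorithms for these markets are known through the ellipsoid method and convex programming \cite{cmpv,cpv}.

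\begin{corollary}[Exchange markets]\label{Cor_Market}
Suppose that $1\le\sigma_j\le\sigma$ for all agents, and let $m$ be the number of non-zero coefficients $a_{ji}$ and $\omega_{ji}$. Then an $\epsilon$-equilibrium can be computed in expected time $\sigma\,m\log^{O(1)}(\sigma m/\epsilon)$.
\end{corollary}
\begin{proof}
Following \cite{cmv}, add an agent $0$ with $\omega_{0i}=\beta=\epsilon/4$, $a_{0i}=1/n$ and $\sigma_0=1$. The excess demand of the enlarged market is continuous, homogeneous of degree zero and bounded below. It obeys Walras' law and, because of agent $0$, its largest coordinate tends to infinity at the boundary of the price simplex. These properties imply that there are prices $\bm\pi^\ast>\mathbf 0$ at which demand equals supply \cite[Prop.~17.C.1]{mwg}. Scale them so that $\max_i\pi^\ast_i=1$. The demand of agent $0$ shows that $\beta/(n\pi_i^\ast)\le1+\beta$, so $\|\ln\bm\pi^\ast\|\le R=\ln(8n/\epsilon)$.

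Consider the following system in the unknowns $y_i=\ln\pi_i$, $\mu_j$ and $\nu_j$. We omit $\nu_j$ when $\sigma_j=1$, and we omit all terms with coefficient zero.
\begin{align*}
 \mu_j&=\ln\sum\nolimits_i\frac{\omega_{ji}}{\Omega_j}\,e^{y_i},\qquad\qquad
 \nu_j=\frac1{1-\sigma_j}\ln\sum\nolimits_ia_{ji}\,e^{(1-\sigma_j)y_i},\\
 y_i&=\frac1\sigma\ln\sum\nolimits_j\frac{a_{ji}\Omega_j}{1+\beta}\,
 e^{\mu_j+(\sigma_j-1)\nu_j+(\sigma-\sigma_j)y_i}.
\end{align*}
The last exponent is $\sigma$ times a convex combination of $\mu_j$, $\nu_j$ and $y_i$. By Lemma~\ref{Lem_Closure}, the right-hand sides form a $2\sigma$-smooth system. It can be evaluated, with its Jacobian, in time $O(m)$. When the first two equations hold, the right-hand side of the third equals $y_i+\sigma^{-1}\ln(Z_i/(1+\beta))$, where $Z_i$ is the total demand for good $i$. Also, $\mu_j$ and $\nu_j$ then lie between $\min_iy_i$ and $\max_iy_i$. So $\bm\pi^\ast$ yields a fixed point of norm at most $R$.

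Apply Theorem~\ref{Thm_General} with tolerance $\epsilon'=\epsilon/(8\sigma)$. The computed $\mu_j$ and $\nu_j$ are within $\epsilon'$ of their exact values at the computed $\bm y$. Hence $\sigma^{-1}\ln(Z_i/(1+\beta))\le2\epsilon'$, which gives $Z_i\le e^{\epsilon/2}\le1+\epsilon$. Removing agent $0$ only lowers the demand. \qed
\end{proof}

\section{Conclusion}
In this paper, we showed that logarithmically many Newton steps approximate the categoriser valuation of any argumentation framework, and hence that nearly linear expected time suffices for high precision. The method covers weights and the compensation-based semantics, and it gives the exact ranking for randomly perturbed weights. It rests on a convergence theorem for smooth systems that does not depend on their dimension or contraction rate.

The results do not give a fast procedure for deciding ties or arbitrarily close comparisons in the worst case. Our time bounds inherit the logarithmic factors of the directed Laplacian solver, and we have not tested the algorithm experimentally. It also remains to be seen whether the nearly linear bound for the compensation-based semantics can be made uniform as $\alpha\to0$.

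\end{document}
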